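# Sharp Estimation Error Rates for Example Sieving in Multi-Positive and Unlabeled Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

The Example Sieve Approach (ESA) of Li, Wei, Ying and Xu learns from Multi-Positive and Unlabeled (MPU) data by averaging the loss over the examples whose loss exceeds a threshold. Its main theorem states an estimation error of order $N^s/\sqrt n$, where $N^s$ is the inverse of the retained fraction. We determine the minimax estimation error of the sieved risk up to constant factors. If the mass within distance $t$ of the threshold is $O(t^\alpha)$, the rate is $n^{-1/2}$ for $\alpha>2$, $n^{-1/2}\ln n$ for $\alpha=2$, and $n^{-\alpha/(\alpha+2)}$ for $\alpha<2$. In the first regime we reduce $N^s$ to the optimal $\sqrt{N^s\ln(eN^s)}$ and weight each positive class by its prior. The other two regimes show that the earlier bound is false without a further hypothesis. We also prove a data-dependent bound that holds for every distribution. It yields a penalized sieve that needs the threshold condition only at the best classifier.

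## 1 Introduction

In MPU learning, labeled examples are available for $C-1$ positive classes, and the remaining class appears only inside an unlabeled sample. Xu et al. [2] and Shu et al. [3] express the classification risk through these samples. As in the binary case [4], the resulting unbiased estimator can overfit badly when the model is flexible.

Li et al. [1] address this with ESA, which discards the examples on which the classifier has small loss. Their Theorem 6 bounds the estimation error of the sieved risk. For a hypothesis set with Rademacher complexity at most $C_f/\sqrt n$, its complexity term has order

$$
L_\phi C_f\,N^s\Big(\sum_{i<C}n_i^{-1/2}+C\,n_u^{-1/2}\Big). \tag{1}
$$

Recent MPU work still cites this guarantee [5], and we know of no later improvement.

The bound (1) is linear in $N^s$, and it charges a rare class as much as a frequent one. Its proof also has a gap. It uses the contraction lemma, although the sieve multiplies the loss by a discontinuous function of the classifier.

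In this paper we find the exact rate. It depends on an exponent $\alpha$ that measures the mass near the threshold. Let $\rho$ be the retained fraction and $d$ an effective dimension, both defined in Section 3. Up to its weight, a sample of size $n$ contributes

$$
\sqrt{\frac{d\ln(e/\rho)}{\rho n}}+\Psi_\alpha\Big(\frac d{\rho n}\Big),
\qquad
\Psi_\alpha(z)=\begin{cases}z^{\alpha/(\alpha+2)},&\alpha<2,\\ \sqrt z\,\ln(e+1/z),&\alpha=2,\\ \sqrt z,&\alpha>2.\end{cases} \tag{2}
$$

Theorem 7 shows that ESA attains (2). It also gives a version with no distributional hypothesis. Theorem 9 shows that no learner improves on (2) in the worst case. The bounds match in the sample sizes, retained fractions, effective dimension, positive priors and number of classes, including all logarithms. In particular, the parametric rate can be guaranteed exactly when $\alpha>2$.

## 2 Preliminaries

### 2.1 Learning from Multi-Positive and Unlabeled Data

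Let $p_1,\dots,p_C$ be the class-conditional distributions, let $\pi_1,\dots,\pi_C$ be the known priors, and let $p_u=\sum_{y\le C}\pi_yp_y$. For each $j\in\{1,\dots,C-1,u\}$ we observe an i.i.d. sample $D_j$ of size $n_j$ from $p_j$. The samples are independent. Put $\pi_u=1$.

For $f=(f_1,\dots,f_C)$, the one-versus-rest loss is $L(f(x),y)=\phi(f_y(x))+\sum_{y'\ne y}\phi(-f_{y'}(x))$. The *certain losses* of [1] are

$$
CL_i(f,x)=L(f(x),i)-L(f(x),C),\qquad CL_u(f,x)=L(f(x),C).
$$

The classification risk equals $R_{mpu}(f)=\sum_j\pi_j\mathbb E_{p_j}CL_j(f,x)$.

We assume that $\phi$ is $L_\phi$-Lipschitz with values in $[0,C_\phi]$ on a symmetric interval containing all outputs. Say that a class $\mathcal G$ of real functions *has constant $B$* if

$$
\mathbb E_\epsilon\sup_{g\in\mathcal G}\sum_{l=1}^m\epsilon_lg(x_l)\le B\sqrt m\quad\text{for all $m$ and all }x_1,\dots,x_m,
$$

where the $\epsilon_l$ are independent uniform signs. We assume that each coordinate of the hypothesis set $\mathcal H$ has constant $C_f$. This is the condition $\mathfrak R_n\le C_f/\sqrt n$ of [1], required on every sample. Norm-bounded networks on bounded inputs satisfy it in this form [7].

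To avoid measurability questions we take $\mathcal H$ countable. We assume that minima are attained; otherwise the optimization error is added to the bounds.

### 2.2 Earlier Bounds for Selected Examples

The analyses of positive-unlabeled learning in [2, 4, 6] concern risks without a sieve. Averaging a *fixed fraction* of the largest losses gives the conditional value-at-risk [8, 9]. Its variational formula is Lipschitz in the loss, so contraction applies. ESA fixes the threshold instead, and must estimate the retained fraction as well. Conditional probabilities converge uniformly over VC classes [10], but our retained sets can have infinite VC dimension.

Margin bounds replace the threshold by a ramp of width $t$ [11]. At a constant retained fraction this gives $t^\alpha+1/(t\sqrt n)$, whose minimum has order $n^{-\alpha/(2\alpha+2)}$. This is $n^{-1/4}$ at $\alpha=1$, where (2) gives $n^{-1/3}$, and it is never parametric. The localized bounds of [12] and the tight halfspace bounds of [13, 14] retain the term $1/(t\sqrt n)$ in this situation. A logarithm analogous to our $\ln(e/\rho)$ appears in [13, 14].

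Our threshold condition is of Mammen–Tsybakov type [15]. Using such a condition to pass from covers of scores to covers of sets is a familiar idea [16]. However, the general sup-norm covers used in [12] carry extra powers of $\ln n$. We avoid them by covering only the examples that are still close to the threshold.

The basic covering step combines Maurey's empirical method [17] with the idea of covering by convex hulls, which we take from Artstein, Milman, Szarek and Tomczak-Jaegermann [18]. Ghost samples, chaining, and the Assouad and second-moment methods are classical; see [19, 20] for background.

## 3 Example Sieve Approach

This section recalls the estimator of [1] and introduces the quantities that govern its error.

### 3.1 Sieving Mechanisms

Fix thresholds $|\sigma_m|\le2C_\phi$ and $0\le\sigma_u\le CC_\phi$, and put $\sigma_i=\sigma_m$ for $i<C$. A classifier $f$ retains $x\in D_j$ when $CL_j(f,x)\ge\sigma_j$. Let $D_j^s(f)$ be the retained sample, $n_j^s(f)$ its size, and $q_j(f)$ the probability of retention. Define

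$$
R_{ESA}(f)=\sum_j\pi_j\,\mathbb E_{p_j}[CL_j\mid CL_j\ge\sigma_j],\qquad
\hat R_{ESA}(f)=\sum_j\frac{\pi_j}{n_j^s(f)}\sum_{x\in D_j^s(f)}CL_j(f,x).
$$

Let $\hat f_{ESA}$ minimize $\hat R_{ESA}$ over $\mathcal H$. As in [1], the sieve depends on the classifier being evaluated. Freezing it independently of the data would give a different estimator, to which ordinary Rademacher bounds apply.

### 3.2 Normalized Sieve Risk

Put

$$
b_i=4C_\phi,\quad b_u=CC_\phi,\quad w_j=\pi_jb_j,\quad h_{f,j}=\frac{CL_j(f,\cdot)-\sigma_j}{b_j},\quad A=\frac{L_\phi C_f}{C_\phi}.
$$

For $h$ with values in $[-1,1]$, let $T(h)=\mathbb E[h\mid h\ge0]$, and let $\hat T(h)$ be its empirical version. Each is set to $1$ when its conditioning event has mass zero. We extend the two risks accordingly. A subscript $j$ indicates $p_j$ or $D_j$.

**Proposition 1.** *We have $R_{ESA}(f)=\sum_j\big(\pi_j\sigma_j+w_jT_j(h_{f,j})\big)$, and likewise for $\hat R_{ESA}$ with $\hat T_j$. Each class $\{h_{f,j}:f\in\mathcal H\}$ has constant $A$ and takes values in a subinterval of $[-1,1]$ of length one.*

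Fix $\alpha\in[0,3]$. For a scale $0<\gamma\le\min\{1,A\}$, the *effective dimension* is $d=A^2/\gamma^2\ge1$. Call $h$ *$\gamma$-regular* under $p$ if $q=p(h\ge0)>0$ and

$$
p(|h|\le t)\le q\,(t/\gamma)^\alpha\qquad(0<t\le\gamma). \tag{3}
$$

A bounded density near the threshold corresponds to $\alpha=1$. Any exponent above $3$ implies (3) with $\alpha=3$.

For $\rho=(\rho_j)$ with $0<\rho_j\le1$, let $\mathcal H(\gamma,\rho)$ be the set of $f\in\mathcal H$ such that, for every $j$, $h_{f,j}$ is $\gamma$-regular under $p_j$ and $q_j(f)\ge\rho_j$. Finally, define

$$
\mathcal E_n(d,s,\kappa)=\min\Big\{1,\sqrt{\frac{d\ln(en/s)+\kappa}{s}}+\Psi_\alpha\Big(\frac ds\Big)\Big\},\qquad
\mathcal B(\kappa)=\sum_jw_j\,\mathcal E_{n_j}(d,\rho_jn_j,\kappa).
$$

The function $\mathcal E_n$ is nondecreasing in $d$ and nonincreasing in $s\in(0,n]$. Quadrupling $d$, or halving $s$, at most doubles it.

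### 3.3 A Penalized Sieve

Condition (3) has an empirical counterpart. Fix $\kappa\ge1$ and a sample of size $n$ on which $h$ retains $s$ points. Say that $h$ *passes at $\gamma$* if $s\ge1$ and

$$
\#\{l:|h(x_l)|\le2^{-k}\gamma\}\le4(2^{-\alpha k}s+k+\kappa)\qquad(k=0,1,\dots). \tag{4}
$$

Let $\hat{\mathcal E}(h)$ be the infimum of $\mathcal E_n(A^2/\gamma^2,s,\kappa)$ over the scales at which $h$ passes. Set it to $1$ if there are none. With $K_0$ from Lemma 6, let $\hat f_{pen}$ minimize

$$
\hat R_{ESA}(f)+K_0\sum_jw_j\hat{\mathcal E}_j(h_{f,j})
$$

over $\mathcal H$. This rule does not need to know $\gamma$ or $\rho$. We study its statistical error and make no claim about its computational cost.

## 4 Theoretical Analysis

We first identify the limit of the estimator, then bound its error, and finally prove that the bound is optimal. The letter $K$ denotes constants that depend at most on $\alpha$.

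### 4.1 Consistency Analysis

**Lemma 2.** *Suppose that $q_j(f)>0$ for all $j$. Then $\hat R_{ESA}(f)\to R_{ESA}(f)$ almost surely as all $n_j\to\infty$, and*

$$
0\le R_{ESA}(f)-R_{mpu}(f)\le\sum_jw_j(1-q_j(f)).
$$

*The first inequality is strict if some $q_j(f)<1$.*

Thus fixed thresholds leave a bias that does not vanish, contrary to [1, Theorem 4]. As in [1, Theorem 6], we measure the estimation error in $R_{ESA}$. Lemma 2 converts such a bound into one for $R_{mpu}$, at a cost given by the mass that the comparator discards.

### 4.2 Generalization Error Bound

In this subsection $\alpha\in(0,3]$. We begin with covers that may fail on a prescribed number of points.

**Lemma 3.** *Let $W$ be finite and let the nonempty class $V\subset[0,1]^W$ have constant $B\ge1$. Let $\eta>0$ and $\ell=\ln(2+|W|/\eta)$. The following hold with an absolute constant $K$.*

*(a) There is $\mathcal N\subset V$ with $\ln|\mathcal N|\le KB^2\ell$ such that, for every $v\in V$ and integer $r\ge1$, the supports of some $r$ members of $\mathcal N$ (with repetition) cover all but at most $\eta+16^{-r}|\{v=1\}|$ points of $\{v=1\}$.*

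*(b) There is a set of at most $\exp(KB^2\ell^2)$ vectors such that every $v\in V$ is within $1/8$ of one of them at all but at most $2\eta$ points.*

In the next three lemmas, $\mathcal G$ is a countable class with values in $[-1,1]$ and constant $A$. Given points $x_1,\dots,x_{2n}$, put $t_k=2^{-k}\gamma$, $S(h)=\{i:h(x_i)\ge0\}$, and

$$
Z_k(h)=\begin{cases}\{i:h(x_i)\ge-t_k\},&k=0,1,2,\\ \{i:|h(x_i)|\le t_k\},&k\ge3.\end{cases}
$$

These sets decrease with $k$.

**Lemma 4.** *Let $m>0$, $m_j=2^{-\alpha j}m$ and $k\ge3$. There is a family $\mathcal S_k$ of pairs of subsets of $\{1,\dots,2n\}$ with*

$$
\ln|\mathcal S_k|\le Kd\big(4^k+k\ln(2+n/m)\big),
$$

*where $K$ is absolute, that has the following property. If $h\in\mathcal G$ satisfies $|Z_j(h)|\le m_j$ for $1\le j\le k$, then some $(S,W)\in\mathcal S_k$ satisfies*

$$
|S\triangle S(h)|\le3m_k,\qquad|W|\le2m_k,\qquad|Z_{k+2}(h)\setminus W|\le m_{k+2}/2.
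$$

The leading term $d4^k$ carries no logarithm, which is what makes the final rate exact. Chaining these covers compares two halves of a sample.

**Lemma 5.** *Fix $x_1,\dots,x_{2n}$ and $\kappa\ge1$. Divide the pairs $(x_l,x_{n+l})$ between two halves by independent fair coins. With probability at least $1-e^{-\kappa}/4$, the following holds for all $h\in\mathcal G$ and all $\gamma$ at which $h$ passes on the first half. Let $s,s'$ be the retained counts on the two halves, $\hat T,\hat T'$ the sieved means, and $\mathcal E=\mathcal E_n(d,s,\kappa)$. If $K\mathcal E\le1$, then $s'\ge s/2$ and $|\hat T-\hat T'|\le K\mathcal E$.*

**Lemma 6.** *There is $K_0=K_0(\alpha)$ such that, for every distribution $p$ and every $\kappa\ge1$, each of the following holds with probability at least $1-e^{-\kappa}/2$ over $n$ i.i.d. points.*

*(i) Every $h\in\mathcal G$ satisfies $|\hat T(h)-T(h)|\le K_0\hat{\mathcal E}(h)$.*

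*(ii) Every $\gamma$-regular $h\in\mathcal G$ satisfies $|\hat T(h)-T(h)|\le K_0\,\mathcal E_n\big(d,n\,p(h\ge0),\kappa\big)$.*

Applying Lemma 6 to each sample gives the main upper bound.

**Theorem 7.** *Let $\alpha\in(0,3]$, $\delta\in(0,1)$ and $\kappa=\ln(2C/\delta)$. Fix any $f^*\in\mathcal H$, for example a minimizer of $R_{ESA}$. Each displayed inequality holds with probability at least $1-\delta$.*

*(a) For every distribution,*

$$
R_{ESA}(\hat f_{ESA})-R_{ESA}(f^*)\le\sum_jw_j\Big(K_0\hat{\mathcal E}_j(h_{\hat f_{ESA},j})+\sqrt{\kappa/n_j^s(f^*)}\Big).
$$

*(b) If $\mathcal H=\mathcal H(\gamma,\rho)$, then*

$$
R_{ESA}(\hat f_{ESA})-\min_{f\in\mathcal H}R_{ESA}(f)\le K\mathcal B(\kappa).
$$

*Moreover, the expectation of the left side is at most $K\mathcal B(0)$.*

*(c) If $f^*\in\mathcal H(\gamma,\rho)$, with no regularity required of the other classifiers, then*

$$
R_{ESA}(\hat f_{pen})-R_{ESA}(f^*)\le K\mathcal B(\kappa).
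$$

To compare with (1), take $\alpha>2$ and write $N_j=1/\rho_j$. The expected error in (b) is then at most

$$
\frac{KL_\phi C_f}{\gamma}\left(\sum_{i<C}\pi_i\sqrt{\frac{N_i\ln(eN_i)}{n_i}}+C\sqrt{\frac{N_u\ln(eN_u)}{n_u}}\right).
$$

For fixed $\gamma$, the cost of sieving falls from $N^s$ to $\sqrt{N^s\ln(eN^s)}$, and each sample pays only for its own retained fraction. With equal $n_i$, the prior weights also remove a factor $C-1$ from the positive part. The next subsection shows that the factor $1/\gamma$ is necessary.

### 4.3 Minimax Lower Bound

We first treat one sample. The auxiliary distributions $\bar P_v$ will be used to hide the parameter from the unlabeled data.

**Lemma 8.** *There are absolute constants $c,d_0>0$ with the following property. Let $\alpha\in[0,3]$, $n\ge1$, $0<\rho\le1/4$, $0<\gamma\le1/8$ and $d\ge d_0$. On some finite domain there are a finite class $\mathcal G$, with values in $[-1,1]$ and constant $\gamma\sqrt d$, and finitely many pairs of distributions $(P_v,\bar P_v)$ such that:*

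1. *$P_v+\bar P_v$ does not depend on $v$.*
2. *Under every $P_v$, every $h\in\mathcal G$ is $\gamma$-regular. There is a point of mass $\rho$ at which all $h\in\mathcal G$ equal $1$.*
3. *For uniform $v$, every possibly randomized rule that selects $\hat h\in\mathcal G$ from $n$ draws of $P_v$ satisfies $\mathbb E[T(\hat h)-\min_{\mathcal G}T]\ge c\,\mathcal E_n(d,\rho n,0)$.*

**Theorem 9.** *There are absolute constants $c,d_1>0$ with the following property. Let $\alpha\in[0,3]$, $C\ge2$, $\pi_C\ge2/3$, $0<\rho_j\le1/12$, $0<\gamma\le1/128$ and $d\ge d_1$. The sample sizes and the positive priors are otherwise arbitrary. Take $\phi(z)=(1-z)^2/4$ on $[-3,3]$, $\sigma_m=2$ and $\sigma_u=2C$.*

*There is a finite $\mathcal H$ with $A=\gamma\sqrt d$ such that, for every learner $\hat f$ with values in $\mathcal H$, some MPU distribution with these priors satisfies $\mathcal H=\mathcal H(\gamma,\rho)$ and*

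$$
\mathbb E\Big[R_{ESA}(\hat f)-\min_{f\in\mathcal H}R_{ESA}(f)\Big]\ge c\,\mathcal B(0).
$$

In this range of parameters, Theorems 7(b) and 9 identify the minimax error, in the worst case over hypothesis sets, as $\Theta_\alpha(\mathcal B(0))$. ESA itself attains it. At $\alpha=0$ the lower bound is a constant, so Rademacher complexity alone guarantees no rate at all.

Theorem 9 also refutes [1, Theorem 6] as stated. Fix $C$, the priors, $\rho$, $\gamma$ and $d$, and let all $n_j=n$. In the construction, each $p_j$ has a point of mass at least $\rho_j$ that every classifier retains. Hence all ratios $n_j/n_j^s(f)$ are bounded, except with exponentially small probability. The earlier theorem with $\delta=1/n$ would give expected error $O(\sqrt{\ln n/n})$. This contradicts Theorem 9 for every $\alpha\le2$.

## 5 Conclusion

We have determined the minimax estimation error of example sieving for MPU learning. The mass near the threshold separates three regimes. In the parametric regime, the optimal cost of sieving is $\sqrt{N^s\ln(eN^s)}$. A penalty computed from the training losses gives the same high-probability bound when only the comparator is regular.

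The lower bound holds in expectation and uses a dominant negative class. The exact rate for small $\pi_C$, where the labeled and unlabeled samples carry overlapping information, remains open. So does an efficient algorithm for the penalized sieve.

## Appendix

Besides the Hoeffding and Chernoff inequalities and the finite-dimensional minimax theorem, we use three standard facts [19].

- **Contraction.** Composing a class of constant $B$ with an $\ell$-Lipschitz function gives a class of constant $\ell B$.
- **Symmetrization.** The expected uniform deviation of sample means is at most twice the expected Rademacher average, with absolute values on both sides.
- **McDiarmid's inequality.** If changing the $l$-th independent variable changes $X$ by at most $c_l$, then $\Pr(X>\mathbb EX+t)\le\exp(-2t^2/\sum c_l^2)$.

Auxiliary symbols are local to each proof.

## A Proof of Proposition 1

Substituting $CL_j=\sigma_j+b_jh_{f,j}$ gives the identities.

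We have $CL_i=\varphi(f_i)-\varphi(f_C)$, where $\varphi(z)=\phi(z)-\phi(-z)$ is $2L_\phi$-Lipschitz and $|\varphi|\le C_\phi$. So this class has constant $4L_\phi C_f$ and values in $[-2C_\phi,2C_\phi]$. Similarly, the class of $CL_u$ has constant $CL_\phi C_f$ and values in $[0,CC_\phi]$. Subtract $\sigma_j$ and divide by $b_j$. ∎

## B Proof of Lemma 2

Apply the strong law to each numerator and denominator to get convergence. For $h=h_{f,j}$ with $0<q<1$,

$$
T(h)-\mathbb Eh=(1-q)\big(\mathbb E[h\mid h\ge0]-\mathbb E[h\mid h<0]\big)\in(0,1-q].
$$

The difference is zero if $q=1$. Sum with weights $w_j$. ∎

## C Proof of Lemma 3

If $|W|\le\eta$, any single member of $V$ suffices. Otherwise extend each $v$ to $\Omega=W\times\{\pm1\}$ by $v(i,\zeta)=\zeta v(i)$. Let $\mathcal M$ be the compact convex set of probability measures on $\Omega$ with all atoms at most $1/\eta$. Write $\mu v$ for the mean of $v$ under $\mu$, and put $\|\mu-\mu'\|=\sup_v|\mu v-\mu'v|$.

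**A net of measures.** For Rademacher sums $X_v$ over $t$ points and a fixed $v_0$,

$$
\sup_v|X_v|\le|X_{v_0}|+\sup_v(X_v-X_{v_0})+\sup_v(X_{v_0}-X_v).
$$

So $\mathbb E\sup_v|X_v|\le3B\sqrt t$. Take $t=\lceil(1152B)^2\rceil$. By symmetrization and Markov's inequality, the empirical measure of $t$ draws from $\mu\in\mathcal M$ is within $1/96$ of $\mu$ with probability at least $1/2$.

Each tuple has probability at most $\eta^{-t}$, so at least $\eta^t/2$ tuples have this property. Measures more than $1/48$ apart share no such tuple. A maximal separated set is therefore a $1/48$-net $\mathcal M_0$ of size at most $2(2|W|/\eta)^t$.

**Passing to a convex hull.** For each $\mu_0\in\mathcal M_0$, choose a member of $V$ that maximizes $\mu_0v$ to within $1/48$. These choices form $\mathcal N$, and $\ln|\mathcal N|\le KB^2\ell$. For all $\mu\in\mathcal M$ and $v\in V$,

$$
\mu v\le\max_{v'\in\mathcal N}\mu v'+1/16.
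$$

Fix $v$. By the minimax theorem, some $\bar v\in\operatorname{conv}\mathcal N$ satisfies $\mu(v-\bar v)\le1/16$ for all $\mu\in\mathcal M$. Then $|v-\bar v|>1/16$ at no more than $\eta$ points. Otherwise the uniform measure on those points, each with the sign of $v-\bar v$, would belong to $\mathcal M$ and violate the inequality.

**Sampling.** Draw $r$ independent members of $\mathcal N$ with the weights that define $\bar v$. At a point where $v=1$ and $\bar v\ge15/16$, all draws vanish with probability at most $16^{-r}$. Taking expectations proves (a).

At any point, the average of the draws differs from $\bar v$ by more than $1/16$ with probability at most $2e^{-r/128}$. For $r=\lceil128\ln(2|W|/\eta)\rceil$, some outcome has at most $\eta$ such points. There are at most $|\mathcal N|^r$ averages, which proves (b). ∎

## D Proof of Lemma 4

Restrict $\mathcal G$ to the functions that satisfy the hypothesis. Put $\eta_j=2^{j-k}m_{k+2}/8$ for $2\le j\le k$. For each $h$ we construct sets $W_2\supset\dots\supset W_k$. Stage $j$ has at most $2\eta_j$ exceptional points, so there are at most $m_{k+2}/2$ in total.

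**Stage 2.** Let $\beta$ be the ramp that rises from $0$ at $-t_1$ to $1$ at $-t_2$. The class $\beta\circ\mathcal G$ has constant $4\sqrt d$, and its supports have size at most $m$.

Apply Lemma 3(a) with $\eta=\eta_2$ and $r=k+2$. Since $\alpha\le3$, we have $\eta_2\ge2^{-4k-7}m\ge16^{-r}m$. We obtain a union of supports $W_2$, of size at most $(k+2)m$, that misses at most $2\eta_2$ points of $Z_2(h)$. The missed points are the exceptions of this stage. The logarithm of the number of possible $W_2$ is at most $Kdk(k+\ln(2+n/m))$.

**Stage $j\ge3$.** Given $W_{j-1}$, clip the functions to $[-t_j,t_j]$ and rescale them to $[0,1]$. The resulting class has constant $2^{j-1}\sqrt d$. Lemma 3(b) on $W_{j-1}$ gives a vector $\tilde h$ within $t_j/4$ of the clipped $h$, outside at most $2\eta_j$ exceptions.

Put the points with $\tilde h>t_j/2$ into $S$, and discard those with $\tilde h<-t_j/2$. The remaining points form $W_j$. Apart from this stage's exceptions they satisfy $|h|\le3t_j/4$. Hence $|W_j|\le m_j+2\eta_j\le2m_j$.

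**Accuracy.** Take $W=W_k$. A point outside $W$ that is never exceptional lies in $S$ exactly when $h\ge0$. Thus $|S\triangle S(h)|\le2m_k+m_{k+2}/2\le3m_k$.

A point of $Z_{k+2}(h)$ has $|h|\le t_j/4$ for every $j\le k$. If it is never exceptional, it stays in every $W_j$. This gives the last assertion.

**Counting.** We have $|W_2|/\eta_3\le Kk16^k$, and $|W_{j-1}|/\eta_j\le2^{13}16^{k-j}$ for $j\ge4$. The choices made at the successive stages determine $(S,W)$. Therefore

$$
\ln|\mathcal S_k|\le Kd\Big(k\ln(2+n/m)+k^2+\sum_{j=4}^k4^j(k-j+1)^2\Big).
$$

The last two terms in the parentheses are $O(4^k)$. ∎

## E Proof of Lemma 5

Let $I$ index the first half. Put $\varsigma_i=1$ on $I$ and $\varsigma_i=-1$ elsewhere.

Fix $c\in\{-1,0,1\}^{2n}$ with at most $r$ nonzero entries, and an $\ell$-Lipschitz function $\beta:[-1,1]\to[-1,1]$. With probability at least $1-e^{-y}$,

$$
\sup_{h\in\mathcal G}\sum_ic_i\varsigma_i\beta(h(x_i))\le2\sqrt r\,(\ell A+\sqrt y). \tag{5}
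$$

Indeed, contraction applied separately to $i\le n$ and $i>n$ bounds the mean by $\ell A\sqrt{2r}$. The squared differences in McDiarmid's inequality sum to at most $8r$.

**Reduction to cells.** Passing at $\gamma$ implies passing at any smaller scale. At the cost of a factor $2$ in $\mathcal E$, assume that $\gamma=2^{-a}\min\{1,A\}$ for an integer $a\ge0$. Then $d\ge4^a$. Let $\Lambda\ge1$ be the integer with $2^{-\Lambda}n<s\le2^{1-\Lambda}n$.

Fix the cell $(a,\Lambda)$ and put

$$
m=2^{9-\Lambda}n,\qquad m_k=2^{-\alpha k}m,\qquad H_k=8(d4^k+dk\Lambda+\kappa).
$$

Then $256s\le m<512s$ and $\ln(2+n/m)\le\Lambda\le2\ln(en/s)$.

If $m_3<H_3$, then $\mathcal E$ is at least an absolute constant, and the claim is vacuous for large $K$. Otherwise let $k_*\ge3$ be the last index with $m_{k_*}\ge H_{k_*}$. By (4), every passing $h$ in the cell satisfies

$$
|Z_k(h)\cap I|\le68\cdot2^{-\alpha k}s+4(k+\kappa)\le m_k\qquad(0\le k\le k_*). \tag{6}
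$$

Steps 1 and 2 extend (6), for $k\ge1$ and up to a constant, to all $2n$ points. The families used below do not depend on the random split. In these two steps $K$ does not depend on the constants $M_0$ and $M$.

**Step 1: the outer set.** Let $M_0\ge8$. For $l\ge0$ define

$$
u_0=-\gamma/2,\quad u_{l+1}=u_l-2^{-l/2}\gamma/8,\quad E_l(h)=\{i:h(x_i)\ge u_l\},\quad s_l=2^lM_0m.
$$

All $u_l$ exceed $-\gamma$, so $E_l(h)\subset Z_0(h)$. Also $E_0(h)=Z_1(h)$. Let $\beta_l$ be the ramp from $0$ at $u_{l+1}$ to $1$ at $u_l$.

Apply Lemma 3(a), with $r=1$ and $\eta=s_l/4$, to $\{\beta_l\circ h:|E_{l+1}(h)|\le2s_l\}$. This class has constant $8\sqrt{2^ld}$. We obtain a family $\mathcal U_l$ of supports, each of size at most $2s_l$, with $\ln|\mathcal U_l|\le K2^ld\Lambda\le K2^lm$.

Use (5) with $y=\ln|\mathcal U_l|+2^lm$. Except with probability $e^{-2^lm}$, all $U\in\mathcal U_l$ and all $h$ satisfy

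$$
-\sum_{i\in U}\varsigma_i\beta_l(h(x_i))\le Ks_l/\sqrt{M_0}. \tag{7}
$$

Suppose a passing $h$ has $|Z_1(h)|>M_0m$. Let $l$ be the first index with $|E_{l+1}(h)|\le s_{l+1}$. It exists because there are only $2n$ points, and $|E_l(h)|>s_l$. Some $U\in\mathcal U_l$ then contains at least $s_l/2$ points of $E_l(h)$.

By (6) with $k=0$, the left side of (7) is at least $s_l/2-2m\ge s_l/4$. This is impossible when $M_0$ is a large absolute constant. Hence $|Z_1(h)|\le M_0m$.

**Step 2: the inner sets.** We show that, for a large absolute constant $M\ge2^{12}M_0$,

$$
|Z_k(h)|\le Mm_k\qquad(1\le k\le k_*). \tag{8}
$$

Step 1 gives this for $k\le4$. For $5\le k\le k_*$, take the family of Lemma 4 at level $k-2$, with $Mm$ in place of $m$. The logarithm of its size is at most $KH_k\le Km_k$.

Let $\beta$ be the $1/t_k$-Lipschitz trapezoid that equals $1$ on $[-t_k,t_k]$ and $0$ outside $[-t_{k-1},t_{k-1}]$. By (5), except with probability $e^{-H_k}$, all sets $W$ of the family and all $h$ satisfy

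$$
-\sum_{i\in W}\varsigma_i\beta(h(x_i))\le K\sqrt M\,m_k. \tag{9}
$$

Here we used $|W|\le128Mm_k$ and $(A/t_k)^2=d4^k\le m_k$.

Suppose (8) first fails at $k$. Then Lemma 4 applies to $h$, and some $W$ contains at least $Mm_k/2$ points of $Z_k(h)$. By (6), the left side of (9) is at least $Mm_k/2-2m_{k-1}\ge Mm_k/4$. This is impossible for large $M$, which proves (8).

**Step 3: chaining.** By (8) and Lemma 4, there are sets $S_k$, $3\le k\le k_*$, with $|S_k\triangle S(h)|\le3Mm_k$. Each comes from a family of size at most $e^{KH_k}$. Put $S_2=\varnothing$.

The vector $c^k=\mathbf 1_{S_k}-\mathbf 1_{S_{k-1}}$ has at most $Km_k$ nonzero entries, and there are at most $e^{KH_k}$ such vectors. Apply (5) to all of them, with $\beta(t)=\pm1$ and $\beta(t)=\pm t$. Recall that $A\le\sqrt d$. Except with probability $4e^{-H_k}$, all the resulting sums are at most $K\sqrt{m_kH_k}$.

The remainder $\mathbf 1_{S(h)}-\mathbf 1_{S_{k_*}}$ has at most $3Mm_{k_*}\le24M\sqrt{m_{k_*+1}H_{k_*+1}}$ nonzero entries. Let $\Sigma,\Sigma'$ be the sums of the retained values on the two halves. Telescoping gives

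$$
\max\{|s-s'|,|\Sigma-\Sigma'|\}\le K\sum_{k=3}^{k_*+1}\sqrt{m_kH_k}
\le K\sqrt{m(d\Lambda+\kappa)}+K\sqrt{md}\sum_{k=3}^{k_*+1}2^{(1-\alpha/2)k}.
$$

By the definition of $k_*$, we have $2^{(2+\alpha)k_*}\le m/d$. The last sum is therefore at most

- $K(m/d)^{(2-\alpha)/(4+2\alpha)}$ if $\alpha<2$;
- $K\ln(e+m/d)$ if $\alpha=2$;
- $K$ if $\alpha>2$.

In each case the second term is at most $Km\Psi_\alpha(d/m)$. When $\mathcal E<1$, both differences are thus at most $K's\mathcal E$. If $2K'\mathcal E\le1$, then $s'\ge s/2$ and

$$
|\hat T-\hat T'|=\frac{|\Sigma-\Sigma'+\hat T'(s'-s)|}{s}\le2K'\mathcal E.
$$

**Failure probability.** In one cell it is at most

$$
\sum_{l\ge0}e^{-2^lm}+5\sum_{k\ge3}e^{-H_k}\le12e^{-H_3}.
$$

Since $H_3\ge512\cdot4^a+24\Lambda+\kappa$, the sum over all cells is less than $e^{-\kappa}/4$. ∎

## F Proof of Lemma 6

We first record two facts about a fixed $h$.

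Given $s\ge1$, the retained values are i.i.d. in $[0,1]$ with mean $T$. The Chebyshev and Hoeffding inequalities give

$$
\Pr\big(|\hat T-T|>s^{-1/2}\big)\le\tfrac14,\qquad
\Pr\big(|\hat T-T|>\sqrt{\kappa/s}\big)\le e^{-\kappa}. \tag{10}
$$

Both events are empty when $s=0$.

Next, if $h$ is $\gamma$-regular and $nq\ge8(\kappa+2)$, then

$$
\Pr\big(s\ge nq/2\text{ and $h$ passes at }\gamma\big)\ge1-e^{-\kappa}/4. \tag{11}
$$

Indeed, $\Pr(s<nq/2)\le e^{-nq/8}\le e^{-\kappa-2}$. A binomial variable of mean $\mu$ exceeds $2\mu+y$ with probability at most $e^{-y}$. Apply this to each count in (4), with $\mu\le2^{-\alpha k}nq$ and $y=4(k+\kappa)$, and sum over $k$.

Let $K\ge2$ be the constant of Lemma 5, and take $K_0=2K+2$. Draw an independent second sample. By exchangeability, the conclusion of Lemma 5 holds with the stated probability for the two samples, in either prescribed order.

**(i)** Suppose the first sample has a violating $h$. Using that sample only, choose such an $h$ and a passing scale with $K_0\mathcal E<|\hat T-T|\le1$. With conditional probability at least $3/4$, we have $|\hat T'-T|\le(s')^{-1/2}$. If the conclusion of Lemma 5 also held, then

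$$
|\hat T-T|\le K\mathcal E+\sqrt{2/s}\le(K+2)\mathcal E,
$$

a contradiction. So a violation has probability at most $\frac43\cdot e^{-\kappa}/4$.

**(ii)** Choose a violating regular $h$ from the first sample, and put $\mathcal E=\mathcal E_n(d,nq,\kappa)$. Since $K_0\mathcal E<1$, we have $nq\ge K_0^2\kappa\ge8(\kappa+2)$.

By (10) and (11), with conditional probability at least $1/2$, the function $h$ passes on the second sample, $s'\ge nq/2$, and $|\hat T'-T|\le(s')^{-1/2}$. In that case $\mathcal E_n(d,s',\kappa)\le2\mathcal E$. Lemma 5, with the second sample as the first half, would give $|\hat T-T|\le(2K+2)\mathcal E$. So a violation has probability at most $2\cdot e^{-\kappa}/4$. ∎

## G Proof of Theorem 7

By Proposition 1, Lemma 6 applies to each of the $C$ samples.

**(a)** Apply Lemma 6(i) to $\hat f_{ESA}$ and the second inequality of (10) to $f^*$. Combine them with $\hat R_{ESA}(\hat f_{ESA})\le\hat R_{ESA}(f^*)$.

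**(b)** The error is at most $2\sum_jw_j\sup_f|\hat T_j(h_{f,j})-T_j(h_{f,j})|$. Lemma 6(ii) and the monotonicity of $\mathcal E_n$ give the high-probability bound.

For the expectation, note that $\mathcal E_n(d,s,\kappa)\le(1+\sqrt\kappa)\mathcal E_n(d,s,0)$. Lemma 6(ii) holds for every $\kappa\ge1$, so we can integrate the tail of each supremum separately.

**(c)** Lemma 6(i) and the definition of $\hat f_{pen}$ give

$$
R_{ESA}(\hat f_{pen})-R_{ESA}(f^*)\le\sum_jw_j\Big(|\hat T_j(h_{f^*,j})-T_j(h_{f^*,j})|+K_0\hat{\mathcal E}_j(h_{f^*,j})\Big).
$$

If $\rho_jn_j\ge8(\kappa+2)$, then (10) and (11) bound the $j$-th bracket by $K\mathcal E_{n_j}(d,\rho_jn_j,\kappa)$. Otherwise $\mathcal E_{n_j}(d,\rho_jn_j,\kappa)\ge1/5$, and the same bound holds because the bracket is at most $1+K_0$.

In each part the total failure probability is at most $2Ce^{-\kappa}=\delta$. ∎

## H Proof of Lemma 8

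We reduce the claim to the construction of a *block*, and then give two kinds of block.

### H.1 Reduction to a block

A block has domain $\{1,\dots,N\}\times\{\pm1\}$ and a finite index set divided into groups of equal size. Write $v\sim w$ for indices in the same group, and $\langle\cdot\rangle$ for the average over $z\in\{1,\dots,N\}$. Each index $v$ has a function $g_v(z,\zeta)\in[-1/4,1/4]$, a tilt $\psi_v(z)\in[-1,1]$, and the distribution

$$
Q_v(z,\zeta)=\frac{1+\zeta\psi_v(z)}{2N}.
$$

Take $F$ disjoint copies of the block, each of mass $\lambda/F$, where $\lambda\le1/2$. Add a point of mass $\rho$ where all functions equal $1$. Put the remaining mass on a point where all functions equal $-1$.

A function of $\mathcal G$ chooses one index in each copy, and so does a distribution. Define $\bar P$ from $P$ by negating all tilts, which gives property 1. If $\{g_v\}$ has constant $B$, then $\mathcal G$ has constant $B\sqrt F$ by Cauchy–Schwarz.

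Put $n'=n\lambda/F$ and $G_v^\tau(w)=\mathbb E_{Q_v}[(\tau-g_w)\mathbf 1\{g_w\ge0\}]$. Suppose that:

- **(B1)** $\lambda Q_v(g_w\ge0)\le\rho$ for all $v,w$.
- **(B2)** $G_v^\tau(v)-G_v^\tau(w)\ge\Delta$ for all $v\not\sim w$ and $\tau\in[1/2,1]$.
- **(B3)** $\mathbb E\big[\mathbf 1\{v\sim w\}e^{n'\langle\psi_v\psi_w\rangle}\big]\le3/4$ for independent uniform $v,w$.

We claim that every rule then has expected excess at least

$$
\lambda\Delta/(16\rho). \tag{12}
$$

Fix one copy and condition on the true indices of the others. Let $\mathbb E_0$ refer to the distribution with no tilt in this copy. For a group $\Gamma$, let $\mathcal L_\Gamma$ be the likelihood ratio of the sample, averaged over $v\in\Gamma$. With $N_0$ groups, Cauchy–Schwarz bounds the probability of selecting the correct group by

$$
\frac1{N_0}\sum_\Gamma\mathbb E_0[\mathcal L_\Gamma\mathbf 1\{\hat w\in\Gamma\}]
\le\Big(\frac1{N_0^2}\sum_\Gamma\mathbb E_0\mathcal L_\Gamma^2\Big)^{1/2}
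=\Big(\mathbb E\Big[\mathbf 1\{v\sim w\}\big(1+\tfrac\lambda F\langle\psi_v\psi_w\rangle\big)^n\Big]\Big)^{1/2}.
$$

By (B3) this is less than $7/8$. So the number $Y$ of copies with a wrong group has mean at least $F/8$.

Replace the selected index by the true one in those copies. Call the resulting function $h'$, and put $\tau=T(h')$. By (B1), every retention probability lies in $[\rho,2\rho]$, so $\tau\in[1/2,1]$. Since $\mathbb E[(h'-\tau)\mathbf 1\{h'\ge0\}]=0$, (B2) gives

$$
T(\hat h)-T(h')=\frac{\mathbb E_x[(\hat h-\tau)\mathbf 1\{\hat h\ge0\}]}{P(\hat h\ge0)}\ge\frac{\lambda\Delta Y}{2\rho F}.
$$

This proves (12). It now suffices to obtain each of the two terms of $\mathcal E_n$, truncated at $1$, from a separate construction.

### H.2 A block with one distinguished point

Let the indices be $1,\dots,N$, with $N\ge2$ and singleton groups. For $0<a\le1/4$, let $g_v=a$ at $(v,+1)$ and $g_v=-a$ elsewhere. Put

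$$
\psi_v=\theta\,\mathbf 1\{z=v\},\qquad\theta^2=\min\Big\{1,\frac{N\ln N}{2n'}\Big\}.
$$

The maximum of Rademacher sums over disjoint sets is at most their Euclidean norm. Hence the block has constant $2a$. Also, $Q_v(g_w\ge0)\le1/N$, and (B2) holds with $\Delta=\theta/(8N)$. The expression in (B3) is $N^{-1}e^{n'\theta^2/N}\le N^{-1/2}<3/4$.

**The first term.** Take

$$
a=2\gamma,\qquad F=\lfloor d/16\rfloor,\qquad N=\lfloor1/(2\rho)\rfloor,\qquad\lambda=N\rho.
$$

Then (B1) holds and $\mathcal G$ has constant $\gamma\sqrt d$. No value lies in $[-\gamma,\gamma]$, so every function is regular for every $\alpha$. By (12), the excess is at least

$$
\frac{\theta}{128}\ge c\min\Big\{1,\sqrt{\frac{d\ln(e/\rho)}{\rho n}}\Big\}.
$$

This proves the lemma when $\alpha>2$, and also when $\rho n/d$ is bounded by an absolute constant.

**The second term for $\alpha<2$.** Assume $d\le\rho n$ and put $t=(d/(\rho n))^{1/(\alpha+2)}$. Take

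$$
a=t\gamma,\qquad F=\lfloor d/(4t^2)\rfloor,\qquad N=2,\qquad\lambda=\rho t^\alpha.
$$

Again (B1) holds and $\mathcal G$ has constant $\gamma\sqrt d$. The only values in $[-\gamma,\gamma]$ are $\pm a$. Their total mass is $\rho(a/\gamma)^\alpha$, so (3) holds. Since $n'\le8$, the tilt $\theta$ is at least an absolute constant. Thus (12) is at least $ct^\alpha=c\Psi_\alpha(d/(\rho n))$.

### H.3 A tree block for $\alpha=2$

At $\alpha=2$, each scale can contribute the same error. We build a block in which these errors add while the Rademacher constant stays at most $K_1\gamma$, for an absolute constant $K_1$.

Put $F=\lfloor d/K_1^2\rfloor$, which is positive for large $d_0$. Let $J$ be the integer with $16^{4J}\le\rho n/F<16^{4J+4}$. By H.2 we may assume $J\ge3$. Take

$$
\lambda=\tfrac12\rho16^{-J-1},\qquad N=16^{11J},\qquad r=\lceil64\ln N\rceil,
$$

and, for $1\le k\le J$,

$$
d_k=16^{J+k},\qquad a_k=\gamma/\sqrt{d_k},\qquad\theta_k^2=d_k16^{k-1}/(8n').
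$$

Then $\frac1216^{3J-1}\le n'\le16^{3J+3}$, so $\theta_k\le1$. Condition (B1) holds because $\lambda\le\rho$.

**Construction.** Take a tree of depth $J$ in which each node of depth $k-1$ has $2^{d_k}$ children. It has at most $2^{2d_k}$ nodes of depth $k$.

For each non-root node $w$ and each site $z\le N$, independently draw a uniform sign $\chi_w(z)$ and a gate $\xi_w(z)\in\{0,1\}$. A gate equals $1$ with probability $1/16$, except at the leaves, where all gates are $0$.

The indices of the block are the leaves. Write $v_1,\dots,v_J$ for the path to a leaf $v$, and group the leaves by $v_1$. The *exit level* $k_v(z)$ is the first $k$ with $\xi_{v_k}(z)=0$. With $k=k_v(z)$, put

$$
g_v(z,\zeta)=\zeta a_k\chi_{v_k}(z),\qquad\psi_v(z)=\theta_k\chi_{v_k}(z).
$$

We have $\Pr(k_v(z)\ge k)=16^{1-k}$. The probability $\nu_k$ of exit at level $k$ lies between $\frac{15}{16}16^{1-k}$ and $16^{1-k}$.

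**Choice of a realization.** We fix a realization with two properties.

- **(P1)** All averages $\langle\mathbf 1\{k_v\ge k\}\rangle$, $\langle\psi_v\psi_w\rangle$, $G_v^{1/2}(w)$ and $G_v^1(w)$ are within $\varepsilon=16^{-4J}$ of their expectations.
- **(P2)** For any $r$ nodes of depth $k$ and any $64d_k$ sites, at most a quarter of the corresponding gates equal $1$.

By Hoeffding's inequality, (P1) fails with probability at most $2(J+3)2^{4d_J}\exp(-16^{3J}/2)$. Property (P2) fails with probability at most

$$
\sum_k2^{2d_kr}N^{64d_k}e^{-64d_kr/15}\le\sum_ke^{-d_kr}.
$$

The two probabilities sum to less than one, so such a realization exists.

**Regularity.** By (P1), the mass of $\{|h|\le a_k\}$ is at most $2\lambda16^{1-k}=\rho(a_k/\gamma)^2$. The $a_k$ are the only values of $|h|$ in $[0,\gamma]$. Hence (3) holds with $\alpha=2$.

**Condition (B3).** Suppose two paths share exactly $j\ge1$ non-root nodes. Signs at distinct nodes are independent, so the expectation of $n'\langle\psi_v\psi_w\rangle$ is $n'\sum_{k\le j}\nu_k\theta_k^2\le d_j/4$. Two uniform leaves share at least $j$ such nodes with probability at most $2^{-d_j}$. Since $n'\varepsilon\le1$, the expression in (B3) is at most $\sum_j2^{-d_j}e^{1+d_j/4}<3/4$.

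**Condition (B2).** For $v\not\sim w$, the expectation of $G_v^\tau(v)-G_v^\tau(w)$ over the construction is

$$
\frac12\sum_k\nu_k(\tau-a_k)\theta_k\ge\frac J{32}\sqrt{\frac{16^{J+1}}{n'}}\ge4\varepsilon.
$$

The difference is affine in $\tau$. So (P1) gives (B2) with $\Delta=\frac J{64}\sqrt{16^{J+1}/n'}$. Consequently,

$$
\frac{\lambda\Delta}\rho\ge\frac J{128}\sqrt{\frac F{\rho n}}\ge c\,\Psi_2\Big(\frac d{\rho n}\Big).
$$

**The Rademacher constant.** It remains to show that $\{g_v\}$ has constant $K_1\gamma$. The argument uses only (P2) and the values of $d_k$, $a_k$ and $r$. In particular, $K_1$ does not depend on $F$ or $J$.

Fix points $(z_l,\zeta_l)$, $l\le m$, and absorb $\zeta_l$ into the Rademacher sign $\epsilon_l$. We assign to each node $o$ a set $V_o\subset\{1,\dots,m\}$ and a budget $M_o\ge|V_o|$. The root has all indices and budget $m$.

Let $o$ have depth $k-1$. Call a site *heavy* if it carries more than $M_o/(64d_k)$ indices of $V_o$. There are at most $64d_k$ heavy sites. Let $V_o'$ consist of the indices of $V_o$ at the other sites. Call a child $w$ *rare* if more than $M_o/4$ indices $l\in V_o'$ have $\xi_w(z_l)=1$, and *ordinary* otherwise.

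Fewer than $r$ children of $o$ are rare. To see this, take any $r$ children and let $\Phi(z)$ be the sum of their gates. The multiplicities in $V_o'$ total at most $M_o$, and each is at most $M_o/(64d_k)$. So $\sum_{l\in V_o'}\Phi(z_l)$ is at most $M_o$ times the mean of the $64d_k$ largest values of $\Phi$. By (P2), this is at most $rM_o/4$.

Define the set, the budget and a cost for each child $w$ as follows.

| Child $w$ | $V_w$ | $M_w$ | cost $c_w$ |
|---|---|---|---|
| rare | $\{l\in V_o:\xi_w(z_l)=1\}$ | $M_o$ | $\ln(4r)$ |
| ordinary | $\{l\in V_o':\xi_w(z_l)=1\}$ | $M_o/4$ | $64d_k$ |

None of these depends on the signs $\epsilon_l$. Let $\ell_w$ be the total cost along the path to $w$. The values $e^{-c_w}$ over the children of a node sum to at most $1/2$. Hence $\sum_we^{-\ell_w}\le1$, where the sum runs over non-root nodes.

For a child $w$ of $o$, put

$$
X_w=\sum_{l\in V_o:\ \xi_w(z_l)=0}\epsilon_l\chi_w(z_l),\qquad
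Y_w=\mathbf 1\{w\text{ ordinary}\}\sum_{z\text{ heavy}}\Big|\sum_{l\in V_o:\ z_l=z}\epsilon_l\Big|.
$$

Along the path to a leaf $v$, the sets $V_{v_k}$ decrease to the empty set. An index that leaves at step $k$ either has exit level $k$, or lies at a heavy site removed by an ordinary step. In the second case $|g_v|\le a_k$ at that site. Therefore

$$
\sum_l\epsilon_lg_v(z_l,1)\le\sum_ka_k(X_{v_k}+Y_{v_k}).
$$

The variable $X_w$ is a Rademacher sum of at most $M_o$ terms. For ordinary $w$, the variable $Y_w$ is a maximum of at most $2^{64d_k}\le e^{\ell_w}$ such sums. By Hoeffding's inequality and a union bound, with probability at least $1-2e^{-y}$, every $X_w$ and $Y_w$ is at most $\sqrt{2M_o(2\ell_w+y)}$.

Budgets do not increase along a path. Also, $\sqrt{\ell_{v_k}}\le\sum_{j\le k}\sqrt{c_{v_j}}$ and $\sum_{k\ge j}a_k\le2a_j$. Write $v_0$ for the root. On the event above, every leaf satisfies

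$$
\sum_l\epsilon_lg_v(z_l,1)\le K\gamma\sqrt{my}+K\sum_ja_j\sqrt{c_{v_j}M_{v_{j-1}}}.
$$

The rare steps contribute at most $\gamma4^{-J}\sqrt{m\ln(4r)}\le K\gamma\sqrt m$ to the last sum, because $r=O(J)$. An ordinary step contributes $8\gamma\sqrt{M_{v_{j-1}}}$ and then divides the budget by four. So all ordinary steps together contribute at most $16\gamma\sqrt m$.

Integrating over $y$ shows that the block has constant $K_1\gamma$. Thus $\mathcal G$ has constant $\gamma\sqrt d$, and (12) completes the proof. ∎

## I Proof of Theorem 9

For each $j$, apply Lemma 8 with sample size $n_j$, scale $16\gamma$ and dimension $d/256$. Use retained fraction $\rho_i$ for $j=i<C$, and $3\rho_u$ for $j=u$. We obtain classes $\mathcal G_j$ of constant $\gamma\sqrt d$ on disjoint domains $\mathcal X_j$, together with distributions $P_{v_j}$ and $\bar P_{v_j}$.

**The hypothesis set.** For each choice of functions $g_j\in\mathcal G_j$, define a classifier $f$ as follows.

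- On $\mathcal X_i$, put $f_C=1$, $f_i=-1-g_i$, and $f_y=-1$ for all other $y$.
- On $\mathcal X_u$, put $f_C=1-2\sqrt{2+g_u}$, and $f_y=-f_C$ for $y<C$.

All outputs lie in $[-3,3]$, where $C_\phi=4$ and $L_\phi=2$. Each coordinate varies on at most two domains, and on each it is a $1$-Lipschitz function of $g_j$. So we may take $C_f=2\gamma\sqrt d$, which gives $A=\gamma\sqrt d$.

Since $\phi(z)-\phi(-z)=-z$, direct computation gives

$$
CL_i=2+g_i\ \text{ and }\ CL_u=g_i^2/4\quad\text{on }\mathcal X_i,\qquad CL_u=C(2+g_u)\quad\text{on }\mathcal X_u.
$$

**The distributions.** Let $\omega=2\pi_C-1\ge1/3$, and define

$$
p_i=P_{v_i},\qquad\pi_Cp_C=\sum_{i<C}\pi_i\bar P_{v_i}+\omega P_{v_u}.
$$

Then $p_u=\sum_{i<C}\pi_i(P_{v_i}+\bar P_{v_i})+\omega P_{v_u}$ depends only on $v_u$.

On $\mathcal X_i$ we have $h_{f,i}=g_i/16$ and $h_{f,u}<-1/4$. On $\mathcal X_u$ we have $h_{f,u}=g_u/4$. Multiplying masses by $\omega$ preserves (3), and $3\omega\rho_u\ge\rho_u$. Hence $\mathcal H=\mathcal H(\gamma,\rho)$.

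**The error.** Write $T_{v_j}$ for the sieved mean under $P_{v_j}$. Then

$$
R_{ESA}(f)=\sum_j\pi_j\sigma_j+\sum_{i<C}\pi_iT_{v_i}(g_i)+C\,T_{v_u}(g_u).
$$

The functions $g_j$ can be chosen separately, so the excess risk is the corresponding weighted sum of excesses.

Draw the $v_j$ independently and uniformly. Given the other parameters, only $D_j$ depends on $v_j$, and $D_j$ can be simulated from $n_j$ draws of $P_{v_j}$. By Lemma 8 and the scaling of $\mathcal E_n$, the $j$-th expected excess is at least $c\,\mathcal E_{n_j}(d,\rho_jn_j,0)$.

Finally, $w_i=16\pi_i$ and $w_u=4C$. The average excess risk is therefore at least $c\,\mathcal B(0)$ after decreasing $c$, and some choice of the parameters attains at least this average. ∎
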